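# Randomized Event-Triggered Consensus Optimization over Undirected Time-Varying Graphs with Subpolynomially Many Events per Agent and Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many triggering events $N$ agents need in order to minimize the average of their Lipschitz convex functions over a changing network. Every message is counted, including control messages. A posted message stays readable by its author's current neighbors, and an author may display several at once. The graph sequence is undirected, connected over every $B$ steps, and independent of the agents' random choices, but otherwise arbitrary. The agents have identifiers and a common clock, and they know $N$ and $B$. For every fixed $\delta>0$, we compute exact sums with an expected $O(N^\delta)$ events per agent, averaged over the network, in expected time $B\exp(\operatorname{polylog}N)$. With subexponential time, the count falls to $N^{o(1)}$. Using local proximal steps, an $\varepsilon$-solution then costs $N^{o(1)}/\varepsilon$ events per agent. In high dimension, span methods need $\Omega(1/\varepsilon)$ events per agent, and $\Omega(N/\varepsilon)$ if their transmission times are drawn in advance. For directed graphs we obtain $O(N+1/\varepsilon)$ events per agent, but with running time $BN^{O(N)}/\varepsilon$.

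## 1. Introduction

Consensus-based subgradient methods solve convex problems over networks whose links come and go [2, 3]. They require every agent to transmit at every step. Event-triggered schemes instead let an agent hold its last message until a local condition calls for a new one [4–7]. Lü and Li [1] combined the two ideas. They proved that an event-triggered subgradient method converges on weight-balanced time-varying digraphs, and they observed an update rate of 2.5% in a simulation. They gave no bound on the number of events, and they left convergence rates and constraints for future work.

The number of communication *rounds* is well understood. For $L$-Lipschitz objectives with a minimizer of norm at most $R$, span methods need order $LR/\varepsilon$ rounds even with two agents [8]. If the network has condition number $\chi$, the optimal order is $\sqrt\chi\,LR/\varepsilon$ for fixed graphs [9] and $\chi LR/\varepsilon$ for time-varying graphs [10]. For the Laplacian of a path, $\chi$ is of order $N^2$. Message counts in dynamic networks [11] have also been studied, with lower bounds for token forwarding without held messages [12] and impossibility results for aggregation with one transmission per node [13].

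These results leave open how much triggering can save. On a fixed undirected graph, the agents can build a spanning tree and reuse it. On a time-varying graph, a tree may disappear as soon as it is found, and searching for another one costs events. For general time-varying graphs, we know of no published bound that is proportional to $1/\varepsilon$, sublinear in $N$, and counts all messages.

Our method draws on several earlier ideas. Exponentially shifted clusters are due to Miller, Peng, and Xu [14]. Chang et al. [15] used them recursively to obtain subpolynomial energy bounds in static radio networks, and theirs is the closest technique to ours. We also use the record-counting argument behind least-rank propagation [16], the coupling of exponential races [17], and the fact that balls avoiding a random sample are small [18]. Our choice of a random time is a form of Poincaré recurrence, in the spirit of prediction for arbitrary sequences [19]. The outer optimization loop is standard [20, 21].

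*Contributions.* Firstly, on every exogenous, uniformly connected, undirected graph sequence, we compute exact sums with $N^{o(1)}$ expected events per agent (Theorem 9). This rests on two new tools. One is a flood of bounded range that needs few events however long it waits. The other shows that, around a random time, shortest paths of the union graph can be matched by time-respecting paths after a quasi-polynomial wait. Secondly, under the same assumptions, we solve constrained nonsmooth problems with $N^{o(1)}LR/\varepsilon$ events per agent (Theorem 10). Thirdly, for span methods in high dimension, this count is optimal up to the factor $N^{o(1)}$ and beats every schedule drawn in advance by a factor $N^{1-o(1)}$ (Theorem 14).

The savings are paid for with time, and our time bounds are not polynomial in $N$. For directed graphs, including the class of [1], we prove only a result with a factor $N^{O(N)}$ in the running time (Theorem 11).

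Section 2 describes the model. Section 3 gives the algorithm and its analysis. Section 4 presents a worst-case example, and Section 5 concludes.

## 2. Preliminaries and Concepts

### 2.1. Graph Theory

The agents form the set $V=\{1,\dots,N\}$, with $N\ge3$. At time $t$ the network is $G(t)=(V,E(t))$, where $(u,v)\in E(t)$ means that $v$ can read $u$.

A *window* is a finite interval of times. Its *union graph* contains every edge present at some time in the window. A *journey* of $m$ hops in a window is a sequence $v_0,\dots,v_m$ with $(v_{k-1},v_k)\in E(t_k)$ for times $t_1<\dots<t_m$ in that window. By waiting instead of revisiting an agent, any journey can be shortened to fewer than $N$ hops.

### 2.2. Notations and Event Model

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_X$ for projection onto $X$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute.

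Each agent knows its identifier, the time, and the parameters of the problem, including $N$ and $B$ below. At time $t$ it reads the messages displayed by its current in-neighbors, computes, and may post messages. These are readable from time $t+1$ until they are replaced or reach a stated expiry time.

A message contains at most one vector of $\mathbb R^n$ and $O(1)$ scalars. **Each posting, replacement, or early withdrawal of one message is one event.** The number of *events per agent* is the total number of events divided by $N$.

As in [1], a held message can be read by whoever is currently a neighbor, and reading is not an event. Unlike [1], an agent may display several messages, each counted separately.

### 2.3. Distributed Optimization Problem

The agents want to solve

$$\min_{x\in X}\ f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where $X\subseteq\mathbb R^n$ is a closed convex set known to all and $f_i$ is known only to agent $i$. The optimal value is $f^*$. An *$\varepsilon$-solution* is a point $x\in X$ with $f(x)-f^*\le\varepsilon$.

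**Assumption 1** (uniform connectivity). The union graph of every $B$ consecutive times is strongly connected.

No individual edge is required to recur.

**Assumption 2** (exogenous topology). The sequence $\{G(t)\}$ is fixed in advance. It is unknown to the agents and does not depend on their random choices.

**Assumption 3** (bidirectional links). Every $G(t)$ is undirected.

**Assumption 4** (objectives). Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, and agent $i$ can evaluate its proximal map. Problem (1) has a minimizer of norm at most $R$.

In a *broadcast*, one agent posts a message and every other agent copies it on first reading it. By Assumption 1, the set of agents displaying it grows every $B$ steps until it is all of $V$. A broadcast therefore costs one event per agent and takes at most $(N-1)B$ steps.

## 3. Main Results

The main task is to add $N$ vectors. We move partial sums toward successively sparser random sets of landmarks. Since no route can be trusted, each move is made by a flood. The difficulty is to make the flood large enough to arrive and small enough to be cheap.

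Assumptions 1–3 are in force until Theorem 11. Fix an integer $1\le h\le\sqrt{\ln N}$ and put

$$\Gamma=\lceil4+8\ln N\rceil,\qquad \alpha=\lceil(\Gamma+1)(20\ln N)^h\rceil,\qquad M=2\alpha^3,$$

$$b=\lceil\log_2N\rceil,\qquad J=(b+2)(2M+1).\tag{2}$$

Then $J\le(\ln N)^{Ch}$. In the construction we assume that $N$ exceeds a sufficiently large absolute constant, so that $2(b+1)J\le N$ and $4h\le N$.

### 3.1. Event-Triggered Floods of Bounded Range

A flood could be limited to $\rho$ hops by attaching a hop counter. However, an agent's counter may improve about $\rho$ times as new edges appear. We replace hops by a coarser random unit of length.

Fix a window $[t_1,t_2]$ and an integer range $1\le\rho\le N$. Let $D=\max\{2,\rho^{1/h}\}$, so that $\rho\le D^h\le2^h\rho$.

The *time-expanded graph* has vertices $(v,t)$ for $t_1-1\le t\le t_2$. It has an arc $(u,t-1)\to(v,t)$ whenever $(u,v)\in E(t)$ or $u=v$. Arcs with $u=v$ are *waiting arcs*. Let $c_0$ give cost 0 to waiting arcs and cost 1 to all other arcs.

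For $l=0,\dots,h-1$, each agent $w$ independently draws a standard exponential variable $\xi_{l,w}$, conditioned to lie in $[N^{-2},N^2]$. Given $c_l$, let $\delta_l(w,y)$ be the least $c_l$-cost of a path to $y$ from any vertex of agent $w$, or $\infty$ if there is none. Define the *key* and the *leader* of $y$ by

$$\kappa_l(y)=\min_w\ \xi_{l,w}e^{\delta_l(w,y)/D},\qquad \lambda_l(y)=\arg\min_w\ \xi_{l,w}e^{\delta_l(w,y)/D}.\tag{3}$$

The leader is almost surely unique. The next cost is

$$c_{l+1}(y\to z)=\mathbf 1\{\lambda_l(y)\ne\lambda_l(z)\}.\tag{4}$$

We call this structure a *ruler*. It can be computed locally, because

$$\kappa_l(v,t)=\min\Big\{\xi_{l,v},\ \min_{y\to(v,t)}\kappa_l(y)\,e^{c_l(y\to(v,t))/D}\Big\},\tag{5}$$

and the leader is inherited from the minimizing term. Agent $v$ evaluates (5) and (4) in increasing order of $l$. It posts each pair $(\lambda_l,\kappa_l)$ initially, and afterwards **only when the pair changes**.

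**Lemma 5.** *A ruler has the following properties.*

(a) *Every fixed path $P$ in the time-expanded graph satisfies*
$$\mathbb E\,c_l(P)\le 2c_0(P)/D^l+4\ln N\qquad(0\le l\le h).$$

(b) *If a path has $c_l$-cost at most $m$, its end agents are at distance at most $(m+1)\Delta_l-1$ in the union graph of the window, where $\Delta_l=(10D\ln N)^l$.*

(c) *Each agent has $O(hD\ln N)$ expected events, whatever the length of the window.*

*Proof.* (a) First let the exponential variables be unconditioned. Fix those of the levels below $l$, which determines $c_l$ and $\delta_l$. Put

$$r_w(y)=e^{-\delta_l(w,y)/D},\qquad W(y)=\sum_w r_w(y).$$

The agent of $y$ contributes 1 to this sum, so $1\le W(y)\le N$. The leader of $y$ minimizes $\xi_{l,w}/r_w(y)$.

Consider an arc $y\to z$ of $c_l$-cost $c$. Then $r'_w:=e^{-c/D}r_w(y)\le r_w(z)$ for every $w$. If

$$\xi_{l,w}/r'_w<\xi_{l,u}/r_u(z)\quad\text{for all }u\ne w,$$

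then $w$ is the leader of both $y$ and $z$. These events are disjoint for different $w$, and the one for $w$ has probability

$$\frac{r'_w}{r'_w+\sum_{u\ne w}r_u(z)}\ge\frac{r'_w}{W(z)}$$

whenever $r'_w>0$. Using $1-x\le-\ln x$, we obtain

$$\Pr\{c_{l+1}(y\to z)=1\}\le1-e^{-c/D}\frac{W(y)}{W(z)}\le\frac cD+\ln W(z)-\ln W(y).\tag{6}$$

The logarithms telescope along $P$, so

$$\mathbb E\,c_{l+1}(P)\le\mathbb E\,c_l(P)/D+\ln N.$$

Since $D\ge2$, iteration gives $\mathbb E\,c_l(P)\le c_0(P)/D^l+2\ln N$.

All $hN$ variables lie in $[N^{-2},N^2]$ with probability at least $1-2h/N\ge1/2$. Conditioning on this event at most doubles the expectation, which proves (a).

(b) The claim is immediate for $l=0$. Suppose it holds for $l$. Comparing the leader of $y$ with the agent of $y$ in (3) gives

$$\delta_l(\lambda_l(y),y)\le4D\ln N.$$

Hence the distance between these two agents is at most

$$(4D\ln N+1)\Delta_l-1\le\Delta_{l+1}/2-1.$$

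The union graph is undirected. Therefore the agents of any two vertices with the same leader are within distance $\Delta_{l+1}-2$.

A path of $c_{l+1}$-cost $m$ consists of $m+1$ stretches with constant leader, joined by $m$ arcs. Its end agents are thus within distance

$$(m+1)(\Delta_{l+1}-2)+m\le(m+1)\Delta_{l+1}-1.$$

(c) Let $n_l(v)$ be the $c_l$-cost of the path formed by all waiting arcs of $v$. By (a),

$$\mathbb E\,n_l(v)\le4\ln N.\tag{7}$$

The leader $\lambda_l(v,t)$ changes exactly $n_{l+1}(v)$ times.

The quantity $D\ln\kappa_l(v,t)$ stays in an interval of length $4D\ln N$. By (5), it rises only on waiting arcs of $c_l$-cost 1, and then by at most 1. It therefore rises at most $n_l(v)$ times, and its total decrease is at most $4D\ln N+n_l(v)$. When the leader is unchanged, it can only change by an integer.

Thus level $l$ causes at most $1+n_{l+1}(v)+2n_l(v)+4D\ln N$ events at $v$. Summing over $l$ and using (7) proves (c). $\square$

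We now define a *$\rho$-flood* from a set of sources, each of which has a payload. The agents run $\lceil6\log_2N\rceil$ independent rulers. For each ruler, agent $v$ keeps a counter $\theta(v,t)$. Sources always have counter 0 and their own payload. Other agents start at $\infty$ and use

$$\theta(v,t)=\min_{y\to(v,t)}\{\theta(y)+c_h(y\to(v,t))\},\tag{8}$$

where values above $\Gamma$ are replaced by $\infty$. The payload is inherited along a minimizing arc, with ties resolved in favor of the waiting arc.

An agent displays its counter and payload while the counter is finite, and it triggers only when they change. It is *reached* if one of its counters is finite at some time. All messages expire at the end of the window.

Several floods may share the same rulers, each with its own counters and messages. For $\rho>N$, a $\rho$-flood means an $N$-flood.

**Lemma 6.** *Fix a window and an integer $\rho\ge1$. The rulers cost $O(hN^{1/h}\ln^2N)$ expected events per agent, and the following statements hold.*

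(a) *With probability at least $1-N^{-4}$, every $\rho$-flood reaches every agent to which a journey of at most $\rho$ hops leads from one of its sources.*

(b) *An agent that receives the payload of a source is always within distance $\alpha\rho$ of that source in the union graph of the window.*

(c) *There are variables $Y_v$, determined by the rulers, with $\mathbb EY_v=O(\ln^2N)$, such that each flood causes at most $Y_v$ events at $v$. It causes none if $v$ is not reached.*

*Proof.* We may assume $\rho\le N$. The cost of the rulers follows from Lemma 5(c).

For each ordered pair joined by a journey of at most $\rho$ hops, fix one such journey and its time-expanded path $P$. Lemma 5(a) gives $\mathbb E\,c_h(P)\le2+4\ln N\le\Gamma/2$. By Markov's inequality, each ruler has $c_h(P)\le\Gamma$ with probability at least $1/2$. All rulers fail with probability at most $N^{-6}$, and a union bound over pairs proves (a).

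Payloads travel only along paths of $c_h$-cost at most $\Gamma$. Since $(\Gamma+1)\Delta_h\le\alpha\rho$, Lemma 5(b) proves (b).

For (c), identify $\infty$ with $\Gamma+1$. A counter or payload changes only if the counter decreases or the waiting arc has $c_h$-cost 1. The latter happens $n_h(v)$ times and raises the counter by at most 1 each time. Each ruler therefore contributes at most $\Gamma+2+2n_h(v)$ events. Sum over the rulers and use (7). $\square$

### 3.2. Choice of the Windows

Lemma 6 guarantees delivery along journeys, but it bounds the spread in terms of the union graph. We next connect these two notions.

Let $T_j=BN^{8(b+1)j}$ for $0\le j\le J$. Given a time $s$, let $d_j$ be the distance in the union graph of $[s-T_j,s+T_j)$. Then $N>d_0\ge d_1\ge\dots\ge d_J$ pointwise. For $1\le j\le J$, define the disjoint windows

$$I_j^-=[s-T_j,\ s-T_{j-1}),\qquad I_j^+=[s+T_{j-1},\ s+T_j).\tag{9}$$

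**Lemma 7.** *Let $s$ be uniform in the middle third of a fixed window of length $3T_J$. With probability at least $1-N^{-3}$, for all $u,v\in V$ and $1\le j\le J$, each of $I_j^-$ and $I_j^+$ contains a journey from $u$ to $v$ of at most $d_{j-1}(u,v)$ hops.*

*Proof.* Put $Q=N^8$, $\tau_k=BQ^k$, and $A_k=[s-\tau_k,s+\tau_k)$ for $0\le k\le(b+1)J$. A *pattern* is a triple $(u,v,m)$ with $0\le m<N$. It *occurs* in a window if the window contains a journey from $u$ to $v$ of at most $m$ hops. There are $N^3$ patterns.

Fix a pattern and $k<(b+1)J$, and write $\tau=\tau_k$. Call $s$ *bad* if the pattern occurs in $[s-\tau,s+\tau)$ but not in $[s+\tau,s+Q\tau)$.

Two bad times $s<s'$ cannot satisfy $2\tau\le s'-s\le(Q-1)\tau$, since then

$$[s'-\tau,s'+\tau)\subseteq[s+\tau,s+Q\tau).$$

Thus any $(Q-1)\tau$ consecutive times contain at most $2\tau$ bad ones. Since $T_J\ge Q\tau$, the random time $s$ is bad with probability at most $4/(Q-1)$.

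The same argument applies to the window on the left. Take a union bound over patterns, scales, and both sides. Except with probability $8N^4/(Q-1)\le N^{-3}$, we obtain:

> (R) For every $k<(b+1)J$, each pattern occurring in $A_k$ occurs in both the left and the right part of $A_{k+1}\setminus A_k$.

Assume (R) and put $k=(b+1)(j-1)$. We claim that, for $0\le a\le b$, if $d_{j-1}(u,v)=m\le2^a$, then $(u,v,m)$ occurs in $A_{k+a}$.

For $a=0$ this follows from the definition of the union graph. For the inductive step, split a shortest path at an agent $w$ into parts of lengths $m_1,m_2\le2^{a-1}$. Both $(u,w,m_1)$ and $(w,v,m_2)$ occur in $A_{k+a-1}$. By (R), the second occurs again in $A_{k+a}$ after $A_{k+a-1}$ has ended. Concatenating the two journeys proves the claim.

Take $a=b$ and apply (R) once more. The two parts of $A_{k+b+1}\setminus A_{k+b}$ lie in $I_j^-$ and $I_j^+$, which completes the proof. $\square$

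**Remark 8.** The journey need not follow the original shortest path. Only endpoints and hop counts are required to recur, so there are only polynomially many patterns. A flood finds the journey without knowing its route or its time.

### 3.3. Distributed Summation Algorithm

A *packet* consists of a partial sum and the number of inputs it contains. Initially each agent holds the packet of its own input. Packets held by the same agent are added together.

An *attempt* has phases $q=1,\dots,b$. For $q<b$, the landmark set $Z_q$ contains agent 1 and, independently with probability $2^{-q}$, each other agent. Put $Z_0=V$ and $Z_b=\{1\}$.

Phase $q$ moves the packets to $Z=Z_q$. Agent 1 draws and broadcasts a time $s$ as in Lemma 7, for a window of length $3T_J$ that starts after the broadcast. The phase has *levels* with ranges $\rho=2^b,2^{b-1},\dots,1$. The first level has index $j=0$, and the index increases by $2M+1$ from one level to the next. Every window uses fresh rulers.

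A level with range $\rho$ and index $j$ consists of three parts.

1. **Probe.** In $I^-_{j+2M+1}$, run an $\alpha^2\rho$-flood from $Z$. The agents it reaches are called *near* for this level.

2. **Point.** Put $S_0=Z$. For $m=1,\dots,M$, run a $\rho$-flood from $S_{m-1}$ in $I^+_{j+m}$, with identifiers as payloads. Let $S_m$ be the set reached. Each $v\in S_m\setminus S_{m-1}$ records one received identifier as its parent $\pi(v)\in S_{m-1}$.

3. **Send.** In each of $I^+_{j+M+1},\dots,I^+_{j+2M}$, every packet holder $v$ that has a parent and is not near gives up its packet. It sends the packet by its own $\alpha\rho$-flood, addressed to $\pi(v)$. Only $\pi(v)$ accepts the packet, and it does so once.

The probes of all levels take place before time $s$, so their results are available when needed.

After the level with range 1 comes a *closing level*. It has no probe, and only the landmarks are near. It performs Point and Send with floods replaced by single postings, which are read but not relayed. By (2), all window indices are at most $J$. At the end of the phase, packets outside $Z$ are discarded.

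After phase $b$, agent 1 checks whether its packet contains $N$ inputs. If so, it broadcasts the sum. Otherwise it broadcasts an order to make a new attempt from the original inputs.

### 3.4. Convergence Analysis

**Theorem 9** (consensus). *Let Assumptions 1–3 hold in the model of Section 2.2, and let $1\le h\le\sqrt{\ln N}$ be an integer. There is a protocol that terminates almost surely and gives every agent the exact sum of the input vectors. Its expected number of events per agent and its expected duration are at most*

$$N^{1/h}(\ln N)^{Ch}\qquad\text{and}\qquad B\exp\big((\ln N)^{Ch}\big),\tag{10}$$

*respectively.*

*Proof.* For bounded $N$, broadcast the inputs one after another and enlarge $C$. For large $N$, use the algorithm of Section 3.3.

*Exactness.* A packet can be lost, but it cannot be accepted twice. The packets held at any time therefore represent disjoint sets of inputs. A packet with count $N$ is the exact sum.

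*Good phases.* Call phase $q$ *good* if the following three conditions hold:

- The conclusion of Lemma 7 holds.
- The conclusion of Lemma 6(a) holds in every window that uses rulers.
- Every ball of any metric $d_j$ that contains at least $6\cdot2^q\ln N$ agents meets $Z_q$.

Given $s$, the windows and metrics are fixed, by Assumption 2. There are at most $2J\le N$ windows, so the second condition fails with probability at most $N^{-3}$. There are at most $(J+1)N^2\le N^3$ balls, and each large one misses $Z_q$ with probability at most $N^{-6}$. For $q=b$ there are no balls that large. Thus a phase fails to be good with probability at most $3N^{-3}$, and all phases are good with probability at least $1-1/N$.

*Delivery.* Consider a good phase. We show by induction that, at the start of the level with range $\rho$ and index $j$, no packet has been lost in this phase and every holder $v$ satisfies

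$$d_j(v,Z)\le M\rho.\tag{11}$$

This holds at the first level because $d_0<N\le2^b$.

By Lemmas 7 and 6(a), the set $S_m$ contains every agent within $d_j$-distance $\rho$ of $S_{m-1}$. Hence it contains every agent within $d_j$-distance $m\rho$ of $Z$. By (11), all holders belong to $S_M$.

Lemma 6(b) gives

$$d_{j+M}(v,\pi(v))\le\alpha\rho.$$

By Lemma 7, each sending window therefore contains a journey of at most $\alpha\rho$ hops from $v$ to $\pi(v)$. By Lemma 6(a), every packet sent is delivered.

Each move takes a packet from some $S_m\setminus S_{m-1}$ into $S_{m-1}$, and all agents of $S_0$ are near. After $M$ sending windows, every holder $v$ is thus near. Applying Lemma 6(b) to the probe gives

$$d_{j+2M+1}(v,Z)\le\alpha^3\rho=M\rho/2.$$

This is (11) for the next level.

At the closing level, every holder is within distance $M/2$ of $Z$. Single postings satisfy statements (a) and (b) of Lemma 6 with $\rho=\alpha=1$. The same argument then brings every packet to $Z$. Consequently, an attempt whose phases are all good succeeds.

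*Number of events.* By Lemma 6, the rulers and the single flood in a Probe or Point window cost $O(hN^{1+1/h}\ln^2N)$ expected events. The same bound covers the rulers of a sending window. A window of the closing level costs at most $N$ events.

It remains to bound the simultaneous floods in a sending window. By Lemma 6(b), the flood of a sender $v$ stays inside

$$\mathcal B_v=\{u:d_{j+2M}(u,v)\le\alpha^2\rho\}.$$

In a good phase, this ball contains no landmark. Otherwise, by Lemma 7, the window $I^-_{j+2M+1}$ would contain a journey of at most $\alpha^2\rho$ hops from $Z$ to $v$. The probe would then have made $v$ near, and $v$ would not send. Hence $|\mathcal B_v|<6\cdot2^q\ln N$ in a good phase.

There are at most $|Z_{q-1}|$ senders, and $\mathbb E|Z_{q-1}|\le1+N2^{1-q}$. Also, $\sum_v|\mathcal B_v|\le N^2$ always. Since $2^q\le2N$,

$$\mathbb E\sum_{v\text{ sends}}|\mathcal B_v|\le6\cdot2^q(1+N2^{1-q})\ln N+3N^{-3}N^2=O(N\ln N).\tag{12}$$

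The senders and their balls are determined by the graph sequence and by random choices made before this window. The window's rulers use fresh variables. Conditioning on the earlier choices, Lemma 6(c) and (12) bound the expected cost of these floods by $O(N\ln^3N)$.

An attempt has at most $2bJ$ windows and $b+1$ broadcasts. Its expected cost is therefore at most $N^{1+1/h}(\ln N)^{Ch}$, and its duration is $O(bT_J)\le B\exp((\ln N)^{Ch})$. These bounds hold for every starting time. The expected number of attempts is at most 2, which proves (10) after enlarging $C$. $\square$

Two choices of $h$ are of particular interest for large $N$.

- For fixed $\delta>0$, a constant $h>1/\delta$ gives $O_\delta(N^\delta)$ events per agent in time $B\exp(\operatorname{polylog}N)$.
- The choice $h=\lceil\sqrt{\ln N/\ln\ln N}\rceil$ gives $\exp(O(\sqrt{\ln N\ln\ln N}))=N^{o(1)}$ events per agent in time $B\exp(N^{o(1)})$.

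**Theorem 10** (optimization). *Under the hypotheses of Theorem 9 and Assumption 4, let $0<\varepsilon\le LR$. The agents can almost surely compute a common $\varepsilon$-solution of (1). The expected number of events per agent and the expected duration are at most*

$$N^{1/h}(\ln N)^{Ch}\,\frac{LR}{\varepsilon}\qquad\text{and}\qquad B\exp\big((\ln N)^{Ch}\big)\frac{LR}{\varepsilon}.\tag{13}$$

*Proof.* Put $K=\lceil2LR/\varepsilon\rceil$ and $\mu=2R/(LK)$. The Moreau envelope

$$f_i^\mu(x)=\min_y\Big\{f_i(y)+\frac{\|y-x\|^2}{2\mu}\Big\}$$

is convex and satisfies $f_i-\mu L^2/2\le f_i^\mu\le f_i$. Its gradient $(x-\operatorname{prox}_{\mu f_i}(x))/\mu$ is $1/\mu$-Lipschitz.

Let $f^\mu$ be the average of these envelopes, and let $X_R=X\cap\{\|x\|\le R\}$. Starting from $x_0=y_1=0$ and $a_1=1$, every agent performs

$$x_k=\Pi_{X_R}\big(y_k-\mu\nabla f^\mu(y_k)\big),\qquad a_{k+1}=\frac{1+\sqrt{1+4a_k^2}}2,$$

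$$y_{k+1}=x_k+\frac{a_k-1}{a_{k+1}}(x_k-x_{k-1}).\tag{14}$$

Each gradient is obtained by one exact summation, so all agents have the same iterates. By [21, Theorem 4.4],

$$f^\mu(x_K)-\min_{X_R}f^\mu\le\frac{2R^2}{\mu(K+1)^2}.$$

Since $X_R$ contains a minimizer of (1),

$$f(x_K)-f^*\le\frac{\mu L^2}2+\frac{2R^2}{\mu K^2}=\frac{2LR}K\le\varepsilon.$$

Applying Theorem 9 to each of the $K\le3LR/\varepsilon$ summations proves (13). $\square$

Without bidirectional links, we can wait for an entire spanning tree to recur. This takes much longer.

**Theorem 11** (directed graphs). *Let Assumptions 1, 2, and 4 hold in the model of Section 2.2, and let $0<\varepsilon\le LR$. The agents can almost surely compute a common $\varepsilon$-solution with $O(N+LR/\varepsilon)$ expected events per agent, in expected time $BN^{O(N)}LR/\varepsilon$.*

*Proof.* It suffices to compute the $K$ successive sums in (14). Put $A=2N^2+2NK$ and $H=2AN^N$.

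Agent 1 broadcasts a uniform index $\sigma\in\{1,\dots,H\}$. Divide the subsequent time into blocks of $B$ steps. Every agent records its in-neighbors during block $\sigma$.

The agents then build a tree directed toward agent 1. They process its members in order of insertion, beginning with agent 1. The current member repeatedly broadcasts its smallest recorded in-neighbor outside the tree, which becomes its child. When none remains, it broadcasts that it has finished. By Assumption 1, this produces a spanning tree $\mathcal T(\sigma)$ that depends only on the union graph of block $\sigma$. It takes $2N-1$ broadcasts and at most $2N^2$ blocks.

To compute a sum, each agent posts the sum of its subtree once it has read those of its children. Agent 1 then broadcasts the total. This costs at most two events per agent. Gathering is complete after $N-1$ blocks whose union graphs contain $\mathcal T(\sigma)$, and the broadcast takes at most $N-1$ further blocks.

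All $K$ sums are thus finished by block $H$ if at least $A$ indices $\sigma'\in(\sigma,H]$ satisfy $\mathcal T(\sigma')=\mathcal T(\sigma)$. For each of the at most $N^N$ trees, only its last $A$ indices fail this condition. The success probability is therefore at least $1/2$.

If agent 1 lacks the last total after block $H$, it restarts the procedure with a new index. Each attempt costs $O(N+K)$ events per agent and takes $O(BH)$ steps, and at most two attempts are needed in expectation. $\square$

## 4. Worst-Case Example

We test the bounds on the chain objective used in [8, 9].

**Definition 12.** A subspace $U$ is *closed* for agent $i$ if $f_i(\Pi_Ux)\le f_i(x)$ for all $x$. An algorithm is a *span method* if each vector posted or output by agent $i$ lies in every subspace that is closed for $i$ and contains the vectors that $i$ has read.

A closed subspace is preserved by the agent's proximal maps. The definition therefore covers methods that start at zero and use linear combinations and proximal steps, including ours when $X=\mathbb R^n$. It places no restriction on scalar messages or trigger rules.

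**Example 13.** Let $0<\varepsilon\le LR/20$, $q=\lfloor LR/(20\varepsilon)\rfloor$, $n=2q$, and $X=\mathbb R^n$. Choose disjoint sets $S,T$ of $\lfloor N/3\rfloor$ agents each. With the convention $x_0=R/\sqrt n$, put

$$f_i(x)=\frac L{\sqrt n}\sum_{j\text{ odd}}|x_j-x_{j-1}|\quad(i\in S),\qquad f_i(x)=\frac L{\sqrt n}\sum_{j\text{ even}}|x_j-x_{j-1}|\quad(i\in T),$$

where $1\le j\le n$. The remaining $m\ge N/3$ agents have $f_i=0$. The network is a fixed undirected path. It visits $S$, then the remaining agents in some order $w_1,\dots,w_m$, and then $T$.

Each sum has $q$ terms on disjoint coordinates, so every $f_i$ is $L$-Lipschitz. The minimum is zero and is attained at a point of norm $R$. Since $\lfloor N/3\rfloor\ge N/5$, the triangle inequality gives

$$x_n=0\quad\Longrightarrow\quad f(x)-f^*\ge\frac{LR}{5n}\ge2\varepsilon.\tag{15}$$

**Theorem 14** (lower bounds). *Consider any span method, possibly randomized, on Example 13.*

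(a) *Every run that outputs an $\varepsilon$-solution has at least $LR/(120\varepsilon)$ events per agent.*

(b) *Suppose that the agents' posting times are drawn before the run, from a distribution that does not depend on the graph, and always number at most $NLR/(21600\varepsilon)$ per agent. Then, for some order $w_1,\dots,w_m$, the probability of outputting an $\varepsilon$-solution is at most $1/4$.*

*Proof.* Let $U_j$ be the span of the first $j$ coordinate vectors. For even $j$, it is closed for all agents outside $S$. For odd $j$, it is closed for all agents outside $T$.

Suppose all vectors posted up to time $t_0$ lie in $U_j$, with $j<n$ even. For $k=1,\dots,m$, let $t_k$ be the first posting time of $w_k$ after $t_{k-1}$, or $\infty$ if there is none. Call these $m$ postings a *sweep*.

By induction on $k$, the agents beyond $w_k$ read only vectors of $U_j$ up to time $t_k$. Indeed, the messages of $w_k$ readable by then were posted by time $t_{k-1}$ and lie in $U_j$, and $U_j$ is closed for all agents beyond $w_k$.

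In particular, $T$ stays in $U_j$ up to time $t_m$. All vectors posted or output by that time therefore lie in $U_{j+1}\subseteq U_{j+2}$. Starting from $j=0$, we conclude from (15) that an $\varepsilon$-solution requires $q$ successive sweeps. They contain $qm\ge NLR/(120\varepsilon)$ events, which proves (a).

For (b), fix a realization of the schedule. List the postings of the $m$ middle agents in time order, breaking ties by identifier. This gives a word of length at most $q\ell/2$, where $\ell=m^2/30$.

A successful run requires $q$ successive copies of $w_1\cdots w_m$ as subsequences of this word. At least $q/2$ of them must be *short*, meaning that they span at most $\ell$ positions.

Choose the order of the middle agents uniformly at random. Any given $m$ positions spell that order with probability at most $1/m!$. The expected number of short copies is thus at most

$$\frac{q\ell}2\cdot\frac{\ell^{m-1}}{(m-1)!\,m!}\le\frac q2\,m\Big(\frac{e^2}{30}\Big)^m\le\frac q8.$$

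By Markov's inequality, at most a quarter of the orders permit success. Averaging over the schedule proves (b). $\square$

## 5. Conclusion and Future Work

For span methods with held messages on exogenous, uniformly connected, undirected graph sequences, the dimension-free event complexity of Lipschitz convex optimization lies between $\Omega(LR/\varepsilon)$ and $N^{o(1)}LR/\varepsilon$ per agent. Schedules drawn in advance need $\Omega(NLR/\varepsilon)$. Triggering therefore removes almost all dependence on the network size, even when every control message is counted.

Several questions remain open. We do not know whether the same counts are possible in polynomial time, with one displayed message per agent, or for the busiest agent rather than on average. Our proofs do not cover topologies that react to the agents' random choices. Finally, Theorem 9 uses the symmetry of distances, so a quasi-polynomial time bound for weight-balanced digraphs will need a further idea.
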